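# Worst-case convergence radius of Ogita-Aishima's symmetric eigendecomposition refinement algorithm in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogita-Aishima's refinement algorithm for the symmetric eigenproblem copes with multiple eigenvalues by discarding some of its linearized equations. Shiroma and Yamamoto justified this for a sufficiently small initial error. We ask how large the error may be when the equations are discarded by the original threshold rule. Let $n$ be the order of the matrix and $\gamma$ the smallest distance between distinct eigenvalues divided by its norm. For small $\gamma$ and $n\ge\gamma^{-6}$, we prove that the worst-case convergence radius, in the 2-norm and in exact arithmetic, is $\max\{\gamma,\sqrt\gamma/\log n\}$ up to absolute constant factors. The largest radius valid in all dimensions is $\gamma/8+O(\gamma^2)$. The convergence guarantee holds for all $n$ and $\gamma$. Its sharpness is shown by a matrix with only two distinct eigenvalues, on which the iterates tend to infinity.

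## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric and not a multiple of the identity. Its eigenvalues may be multiple. We write $\eta$ for the smallest distance between distinct eigenvalues and call $\gamma=\eta/\|A\|\in(0,2]$ the *relative gap*. The *error* $\epsilon(X)$ of a matrix $X$ is its distance in the 2-norm from the set of orthogonal eigenvector matrices of $A$. A refinement algorithm starts from an $X_0$ with small error and tries to reduce the error to zero.

The algorithm of Ogita and Aishima [1] does this by solving linearized orthogonality and diagonality conditions. When two approximate eigenvalues differ by no more than a computed threshold, the corresponding diagonality condition is discarded. Quadratic convergence is proved in [1] for errors below a constant multiple of $\gamma/n$. Shiroma and Yamamoto [3] used Banach's fixed-point theorem to show that the conditions belonging to a multiple eigenvalue are locally redundant. Their estimates require an error $O(\gamma/n^2)$.

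The weakest hypothesis that we know for this iteration is an error below $\min\{\gamma/(10\sqrt n),1/100\}$. It concerns simple eigenvalues and the version without a threshold, and is quoted in [4, Theorem 1]. Square roots of gaps occur in the hypotheses of [5], which treats a different, linearly convergent method for a subset of the eigenvectors. Clustered eigenvalues are handled in [2] by an additional stage, which we do not consider.

This paper determines how far these smallness assumptions can be relaxed for the algorithm of [1]. With absolute constants $c_1,C_1,C_2>0$, we prove the following.

* For all $n$ and $\gamma$, the algorithm converges quadratically if $\epsilon(X_0)\le\max\{\gamma/(8+C_1\gamma),\,c_1\sqrt\gamma/\log n\}$.
* For small $\gamma$ and $n\ge\gamma^{-6}$, it can diverge although $\epsilon(X_0)\le\max\{\gamma/8,\,C_2\sqrt\gamma/\log n\}$.
* For small $\gamma$ and all sufficiently large $n$, a start with the latter accuracy can keep the error above $\gamma/9$ for $n^{1/6}$ steps.

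Thus the powers of $n$ in the known conditions can be removed. The linear dependence on $\gamma$ can be improved only at the price of a logarithm of $n$. In the divergent example, the iteration that discards exactly the equations identified in [3] converges, so the failure is caused by the threshold rule.

Throughout, arithmetic is exact, eigenvector matrices are orthogonal, and $\|\cdot\|$ is the 2-norm. The symbol $O(x)$ denotes a scalar or matrix whose norm is at most an absolute constant times $x$. The columns of $X$ and $F$ are $x_i$ and $f_i$, and $[D,Y]=DY-YD$. For a set $\Omega$ of index pairs, $\Omega(Y)$ is $Y$ with all entries outside $\Omega$ set to zero.

## 2. Ogita-Aishima's algorithm

### 2.1 One step of the algorithm

Given $X$, the algorithm computes $R=I-X^\top X$, $S=X^\top AX$, the Rayleigh quotients $d_i=S_{ii}/(1-R_{ii})$, the matrix $D=\mathrm{diag}(d_i)$ and the threshold
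$$\delta=2(\|S-D\|+\|A\|\,\|R\|).\tag{1}$$
We call $(i,j)$ *active* if $|d_i-d_j|>\delta$, and write $\Omega$ for the set of active pairs. The next iterate is $X^+=X(I+E)$, where
$$E_{ij}=\frac{S_{ij}+d_jR_{ij}}{d_j-d_i}\quad((i,j)\in\Omega),\qquad E_{ij}=\frac{R_{ij}}2\quad((i,j)\notin\Omega).$$
A superscript $+$ marks quantities belonging to $X^+$.

It is convenient to separate the symmetric and skew-symmetric parts of $E$ (see also [6, Section 2.5]). Put $W=X^\top(AX-XD)=S-D+RD$ and $V=(W+W^\top)/2$. Then $E=R/2+K$, where $K$ is skew-symmetric, vanishes outside $\Omega$, and satisfies
$$K_{ij}=\frac{V_{ij}}{d_j-d_i},\qquad V_{ij}=x_i^\top\Big(A-\frac{d_i+d_j}2I\Big)x_j\tag{2}$$
on $\Omega$. From $\|D\|\le\|A\|$ and $E+E^\top=R$ we obtain
$$2\|W\|\le\delta\le2\|W\|+4\|A\|\,\|R\|,\tag{3}$$
$$R^+=E^\top R+RE-E^\top(I-R)E.\tag{4}$$

### 2.2 The effect of discarding entries

We use three classical facts. The first two express the logarithmic growth of triangular truncation [7]. The third comes from the Fourier method of [8].

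**Lemma 2.1.**

(i) *Suppose that the real numbers $a_i,b_j$ take at most $p\ge2$ distinct values, and let $\Theta=\{(i,j):a_i>b_j\}$. Then $\|\Theta(Y)\|\le\lceil\log_2p\rceil\|Y\|$.*

(ii) *Let $Z\in\mathbb R^{m\times m}$ have zero diagonal and $Z_{ij}=1/(\pi(i-j))$ for $i\ne j$. Then $\|Z\|\le1$, while the strictly lower triangular part of $Z$ has norm at least $(\log m)/(2\pi)$.*

(iii) *Let $D=\mathrm{diag}(d_i)$ be real and $\delta>0$. If $Y_{ij}=0$ whenever $|d_i-d_j|>\delta$, then $[D,Y]=O(\delta\|Y\|)$. If $Y_{ij}=0$ whenever $|d_i-d_j|<\delta$, then $Y=O(\|[D,Y]\|/\delta)$.*

*Proof.* (i) Number the values in increasing order by binary strings of length $\lceil\log_2p\rceil$. The pairs in $\Theta$ whose strings first differ at a given position form submatrices with disjoint rows and disjoint columns. Hence each position contributes at most $\|Y\|$.

(ii) The bound $\|Z\|\le1$ is Hilbert's inequality [9]. The entries below the diagonal sum to $(m/\pi)\sum_{j=2}^m1/j\ge m(\log m)/(2\pi)$. Testing with the vector of ones gives the claim.

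(iii) Let $g(x)=x$ for $|x|\le1$ and $g(x)=1/x$ otherwise. Since $g,g'\in L^2$, we have $g(x)=\int f(t)e^{\mathrm itx}dt$ with $f\in L^1$. Multiplying each $Y_{ij}$ by $g((d_i-d_j)/\delta)$ gives
$$\int f(t)\,e^{\mathrm itD/\delta}\,Y\,e^{-\mathrm itD/\delta}\,dt=O(\|Y\|).$$
Apply this to $Y$ in the first case and to $[D,Y]$ in the second. ∎

### 2.3 The question treated in this paper

The analysis in [3] presumes that a pair is inactive exactly when its two columns belong to the same eigenvalue. For a less accurate $X$, rule (1) also discards equations that are not redundant. One might expect this only to postpone some corrections. We measure how far that expectation is justified by the following quantity.

**Definition 2.2.** The *convergence radius* $\epsilon^*(n,\gamma)$ is the supremum of all $r$ with the following property: for every symmetric $A$ of order $n$ with relative gap $\gamma$, and every $X_0$ with $\epsilon(X_0)\le r$, the iterates $X_k$ converge to an eigenvector matrix of $A$.

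In [1, 3], the distance to an eigenvector matrix $Q$ is measured by $\|X^{-1}Q-I\|$. For small errors this equals $\|X-Q\|(1+O(\|X-Q\|))$. The orders of magnitude and the constant $1/8$ below are therefore the same for both measures.

## 3. A lower bound on the convergence radius

We scale $A$ so that $\|A\|=1$. To study one step, let $Q$ be an eigenvector matrix nearest to $X$. Replacing $(A,X)$ by $(Q^\top AQ,Q^\top X)$ leaves $R$, $S$ and $E$ unchanged. So we may assume
$$A=\Lambda=\mathrm{diag}(\lambda_i),\qquad X=I+F,\qquad\|F\|=\epsilon=\epsilon(X).$$
Put $\rho=\|AX-XD\|$. We call the step *faithful* if $\Omega=\{(i,j):\lambda_i\ne\lambda_j\}$.

**Lemma 3.1.** *If $\epsilon\le1/10$, then*
$$\|D-\Lambda\|\le\tfrac{10}9\epsilon\rho,\qquad\rho\le3\epsilon,\tag{5}$$
$$\rho\le\delta\le\min\{3\rho+4\|R\|,\ 8\epsilon+11\epsilon^2\},\tag{6}$$
$$\epsilon=O(\|R\|+\rho/\gamma).\tag{7}$$
*If in addition $\delta+3\epsilon\rho<\gamma$, the step is faithful.*

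*Proof.* The vector $y=(\Lambda-d_iI)x_i$ is orthogonal to $x_i$ and has norm at most $\rho$. Its $i$th entry $(\lambda_i-d_i)X_{ii}$ therefore equals $-f_i^\top y$, which gives the first bound in (5). The identity
$$AX-XD=[\Lambda,F]+X(\Lambda-D)$$
then gives $\rho\le3\epsilon$ and $\|[\Lambda,F]\|\le2\rho$.

By (3) and $0.9\rho\le\|W\|\le1.1\rho$, we have $\rho\le\delta\le3\rho+4\|R\|$. Both $\|S-\Lambda\|$ and $\|R\|$ are at most $2\epsilon+\epsilon^2$, so (1) and (5) give the rest of (6).

Let $Y$ be the block diagonal part of $X$, consisting of the entries with $\lambda_i=\lambda_j$. Then $\|Y-I\|\le\epsilon$, and $X-Y=O(\rho/\gamma)$ by Lemma 2.1(iii). The orthogonal polar factor of $Y$ is an eigenvector matrix. Its distance from $Y$ is at most $\|I-Y^\top Y\|=O(\|R\|+\rho/\gamma)$. This proves (7).

Finally, (5) shows that $|d_i-d_j|\le3\epsilon\rho\le\delta$ if $\lambda_i=\lambda_j$, and that $|d_i-d_j|\ge\gamma-3\epsilon\rho$ otherwise. ∎

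**Lemma 3.2.** *Let $\kappa=1$ if the step is faithful and $\kappa=1+\log n$ otherwise. If $\kappa\epsilon$ is below a sufficiently small absolute constant, then*
$$E=O(\kappa\epsilon),\qquad R^+=O(\kappa^2\epsilon^2),\qquad\rho^+=O(\kappa\epsilon^2).$$
*For a faithful step, $\rho^+=O(\epsilon\rho)$.*

*Proof.* We may assume $\delta>0$, since otherwise $X$ is an eigenvector matrix and $E=0$. The map $\Omega(\cdot)$ has norm $O(\kappa)$. Indeed, for a faithful step it removes a block diagonal part. In general, we apply Lemma 2.1(i) to the sets $\{d_i>d_j+\delta\}$ and $\{-d_i>-d_j+\delta\}$.

By (5), $W=AX-XD+O(\epsilon\rho)=[D,F]+O(\epsilon\rho)$. With $G=(F-F^\top)/2$, it follows that $V=[D,G]+O(\epsilon\rho)$. Since $[D,K]=-\Omega(V)$,
$$[D,K+\Omega(G)]=O(\kappa\epsilon\rho).$$
Lemma 2.1(iii) and $\rho\le\delta$ give $K=O(\kappa\epsilon)$. This proves the bound on $E$, and (4) gives the bound on $R^+$.

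Next,
$$W+[D,E]=V-\Omega(V)=[D,G-\Omega(G)]+O(\kappa\epsilon\rho).$$
The last commutator is $O(\kappa\epsilon\delta)=O(\kappa\epsilon^2)$ by Lemma 2.1(iii). For a faithful step it equals $[D-\Lambda,G-\Omega(G)]=O(\epsilon^2\rho)$. Because $AX-XD=X(I-R)^{-1}W$, we have
$$AX^+-X^+D=(AX-XD)(I+E)+X[D,E]=X(W+[D,E])+O(\kappa\epsilon\rho).$$
Replacing $D$ by $D^+$ on the left increases the norm by at most a constant factor, since $|d_i^+-d_i|\le\|AX^+-X^+D\|/\|x_i^+\|$. ∎

**Theorem 3.3.** *There are absolute constants $c_1,C_1>0$ with the following property. If $A$ has order $n$ and relative gap $\gamma$, and*
$$\epsilon(X_0)\le\max\Big\{\frac{\gamma}{8+C_1\gamma},\ \frac{c_1\sqrt\gamma}{\log n}\Big\},$$
*then $X_k$ converges to an eigenvector matrix, and $\epsilon(X_k)\le(\gamma/16)^{2^{k-3}}$ for $k\ge3$.*

*Proof.* For a small absolute constant $c>0$, call $X$ *good* if $\epsilon\le c\sqrt\gamma$, $\rho\le c\gamma$ and $\|R\|\le c\gamma$. By Lemma 3.1, the step from a good $X$ is faithful. Put $\xi=\epsilon+\rho/\gamma\le3c$. Lemma 3.2 shows that $\epsilon^+\le1/10$, so (7) applies to $X^+$ and yields
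$$\xi^+\le C\epsilon\xi\le C\xi^2,$$
where $C\ge1$ is independent of $c$. If $c$ is small enough, then $Cc\le1/6$, $\xi^+\le\epsilon/2$ and $\|R^+\|=O(c^2\gamma)\le c\gamma$. Hence $X^+$ is good.

If $X_1$ is good, we thus have $C\xi_2\le\sqrt\gamma/4$ and $C\xi_{k+1}\le(C\xi_k)^2$, which gives the stated rate. The iterates converge because $X_{k+1}-X_k=O(\epsilon(X_k))$ for $k\ge1$.

By Lemma 3.2, $X_1$ is good whenever $\kappa\epsilon/\sqrt\gamma$ is small enough in the first step. If $\epsilon\le c_1\sqrt\gamma/\log n$, this holds for small $c_1$. If $\epsilon\le\gamma/(8+C_1\gamma)$ with $C_1$ large, then $\delta+3\epsilon\rho\le8\epsilon+20\epsilon^2<\gamma$. In that case $\kappa=1$ and $\epsilon\le\sqrt{\gamma/C_1}$, so it holds again. ∎

## 4. A matching upper bound

### 4.1 The idea

To first order, a step erases the skew-symmetric part of the error at the active pairs and leaves it unchanged elsewhere. Erasing entries can increase the 2-norm. A Hadamard matrix of order $T$ has norm $\sqrt T$, and erasing its negative entries leaves a matrix with norm of order $T$. We make the algorithm perform this erasure, one block row per step.

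For this we must prescribe the active pairs over many steps, using only the choice of $X_0$. We superpose many small problems, called *layers*, which interact only through $D$ and $\delta$.

* *Edge layers* are plane rotations that are corrected at prescribed times. They steer the Rayleigh quotients.
* *Clock layers* steer the threshold. A correction of size $\sqrt\gamma$ causes a loss of orthogonality of size $\gamma$, which can hold the next threshold just below the gap. By Lemma 2.1(ii), an error of size $\sqrt\gamma/\log n$ suffices to produce such a correction.
* The *main layer* carries the Hadamard matrix.

A fixed-point argument adjusts all the clocks simultaneously.

### 4.2 Superposition of layers

Let $\mathcal V$ be a finite set of *vertices*, divided into two *sides* $\mathcal V_+$ and $\mathcal V_-$. Let $J$ be the diagonal matrix with entries $\pm1$ on $\mathcal V_\pm$. For $\gamma<1$, put
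$$A=(1-\gamma/2)I+(\gamma/2)J.$$
Its eigenvalues are $1$ and $1-\gamma$.

Let $q$ be a power of two, let $h_1,\dots,h_q$ be the columns of a Hadamard matrix of order $q$, and put $P_a=h_ah_a^\top/q$. These are mutually orthogonal projections with sum $I_q$, and all their diagonal entries equal $1/q$. We run the algorithm on
$$\mathbf A=A\otimes I_q,\qquad\mathbf X=\sum_{a=1}^qX^{(a)}\otimes P_a.\tag{8}$$
The matrices $X^{(a)}$ are the layers. Products and transposes of matrices of this form are computed layer by layer, and the norm is the largest norm of a layer.

The *leak* of the column $x_v^{(a)}$ is the sum of the squares of its entries on the side opposite to $v$. The *load* of $v$ is
$$\ell_v=\frac{\sum_a(\text{leak of }x_v^{(a)})}{\sum_a\|x_v^{(a)}\|^2}.$$
All $q$ columns of $\mathbf X$ belonging to $v$ have the same Rayleigh quotient. It is $d_v=1-\gamma\ell_v$ on $\mathcal V_+$ and $d_v=1-\gamma+\gamma\ell_v$ on $\mathcal V_-$. Hence, if all loads are at most $1/4$ and $\delta=\gamma(1-\theta)$ with $\theta\le1/2$, then
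$$(u,v)\text{ is active}\iff u,v\text{ lie on opposite sides and }\ell_u+\ell_v<\theta.\tag{9}$$

Activity and the denominators in (2) depend only on the vertices, so a step preserves the form (8). Each layer $X$ is multiplied by $I+R/2+K$, where $R=I-X^\top X$. For an active pair $(u,v)\in\mathcal V_+\times\mathcal V_-$, formula (2) gives
$$K_{uv}=-K_{vu}=-\frac{x_u^\top Jx_v+(\ell_u-\ell_v)x_u^\top x_v}{2(1-\ell_u-\ell_v)}.\tag{10}$$
Write $X=I+F$ and $\Gamma=\frac12(F-F^\top+F^\top JF)$. If the loads lie in $[0,\alpha]$ with $\alpha\le1/4$, then (10) becomes
$$K_{uv}=-\Gamma_{uv}+O(\alpha)\big(|F_{uv}|+|F_{vu}|+\|f_u\|\,\|f_v\|\big).\tag{11}$$

### 4.3 A schedule for the active pairs

We first build an integer model of (9), in which the loads are degrees in a multigraph.

**Lemma 4.1.** *Let $m,T\ge2$ and $N\ge\max\{T,3\}$. Suppose that each side has $N$ vertices, called working vertices, with integer scores $\sigma_k(v)\in[-m,m]$ for $0\le k\le T$. After adding $T+1$ vertices to each side, one can choose*

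* *$M$ edges between the two sides, possibly parallel, where $mN^2\le M=O(mN^2)$,*
* *a due time in $\{0,\dots,T-1,\infty\}$ for each edge,*
* *numbers $\tau_0,\dots,\tau_T\in(\mathbb Z+\frac12)\cap(0,M)$,*

*with the following properties. Let $L_k(v)$ count the edges at $v$ with due time at least $k$, and put*
$$\Omega_k=\{(u,v)\in\mathcal V_+\times\mathcal V_-:L_k(u)+L_k(v)<\tau_k\}.$$

(i) *A pair of working vertices $(u,v)\in\mathcal V_+\times\mathcal V_-$ lies in $\Omega_k$ if and only if $\sigma_k(u)+\sigma_k(v)<0$.*

(ii) *The ends of an edge form a pair in $\Omega_k$ if and only if its due time is at most $k$.*

*Proof.* Put
$$b=8mN,\qquad g_k(v)=7b-2mk+\sigma_k(v),\qquad\tau_k=14b-4mk-\tfrac12.$$
Then $6.5b<g_k(v)<7.5b$, $13b<\tau_k<14b$ and $0\le g_k(v)-g_{k+1}(v)\le4m$.

Add vertices $p_0^\pm,\dots,p_T^\pm$ to $\mathcal V_\pm$. For $j<T$, join each working $v\in\mathcal V_\pm$ to $p_j^\mp$ by $g_j(v)-g_{j+1}(v)$ edges, and join $p_j^\pm$ to $p_{j+1}^\mp$ by $4b$ edges. Also join each working $v\in\mathcal V_\pm$ to $p_T^\mp$ by $g_T(v)$ edges. All edges at $p_T^\pm$ have due time $\infty$. The other edges introduced for the index $j$ have due time $j$. The number of edges lies between $13bN$ and $23bN$.

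A working vertex has $L_k(v)=g_k(v)$, which proves (i). For $j<T$ we have
$$L_k(p_j^\pm)\ge8b\quad(k<j),\qquad L_k(p_j^\pm)\le4b+4mN=4.5b\quad(k\ge j).$$
Consider an edge with due time $j<\infty$. The sum of $L_k$ over its ends exceeds $14.5b$ for $k<j$. For $k\ge j$, one end contributes at most $4.5b$ and the other at most $8.5b$. Finally, $L_k(p_T^\pm)>6.5bN>14b$ for all $k$. This proves (ii). ∎

### 4.4 Construction of the starting matrix

We first fix a sufficiently small absolute constant $\beta\le1/40$. We then assume that $m$ is sufficiently large and that $\gamma\le\beta/2$ is sufficiently small. Let $T\ge2$ be a power of two, and let $H=(H_{kl})_{0\le k,l<T}$ be Sylvester's Hadamard matrix. The constants in $O(\cdot)$ depend on none of these parameters.

The working vertices form disjoint groups.

* For $1\le k\le T$, *clock group* $k$ has $m$ vertices on each side, labelled $1,\dots,m$. At time $k-1$, give score $-i$ to $i\in\mathcal V_+$ and score $j$ to $j\in\mathcal V_-$. At other times give score zero. Within this group, the schedule selects the pairs $i>j$ at time $k-1$ and no pair at any other time.
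* The *main group* is included if and only if $T\ge m/\gamma$. Its vertices on each side are labelled $(l,i)$ with $0\le l<T$ and $1\le i\le m$. At time $k<T$, give score $-1$ to all $(k,i)\in\mathcal V_+$, score $1$ to those $(l,j)\in\mathcal V_-$ with $H_{kl}=1$, and score zero to the rest. This selects the pairs $((k,i),(l,j))$ with $H_{kl}=-1$. At time $T$, use the scores $-i$ and $j$, which select all $((l,i),(l',j))$ with $i>j$.

Thus $Tm\le N\le2Tm$. Apply Lemma 4.1, and put $\phi=\sqrt{\gamma/M}$. For a matrix $B$ with rows in $\mathcal V_+$ and columns in $\mathcal V_-$, write
$$\hat B=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.$$
Let $Z$ be the matrix of Lemma 2.1(ii). For $t=(t_0,\dots,t_T)\in[0,1]^{T+1}$, the matrix $\mathbf X_0(t)$ has the following layers. Each is the identity outside the vertices named.

1. For each edge, $mM$ copies of a plane rotation through $\phi$ on its two ends.
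2. Clock layer $0$, equal to $(1+t_0\gamma/8)I$ on all vertices.
3. For $1\le k\le T$, clock layer $k$, equal to $\exp\hat B$ on clock group $k$, where $B=t_k\dfrac{4\pi\sqrt\gamma}{\log m}Z$.
4. If the main group is present, the main layer $\exp\hat B$ on that group, where $B=\dfrac\beta{2T}H\otimes Z$.
5. Identity layers, bringing $q$ to the least power of two that is at least $mM^2+T+3$.

There is at least one identity layer. The edge layers and the main layer are within $\sqrt{\gamma/m}$ of $I$. Therefore
$$\|\mathbf X_0(t)-I\|\le\max\Big\{\frac\gamma8,\ \frac{4\pi\sqrt\gamma}{\log m}\Big\}.\tag{12}$$
The order of $\mathbf A$ is
$$2(N+T+1)q=O(m^3N^5)=O(m^8T^5).\tag{13}$$

The algorithm is discontinuous, so we first study a continuous substitute. Put $\alpha=2\gamma/M$, and note that $\alpha m\le2\gamma\le\beta$. At time $k=0,\dots,T$, the *forced iteration* multiplies each layer by $I+R/2+K$. Here $K$ is given by (10) on $\Omega_k$ and the transposed pairs, with $\ell_v$ replaced by $\min\{\ell_v,\alpha\}$, and is zero elsewhere.

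Each layer remains the identity outside its own vertices. In particular, the identity layers never change, so the loads are always defined. The forced iterates $\mathbf X_k(t)$ are continuous in $t$, and so are the numbers $\delta_k(t)$ computed from them by (1). The next three lemmas concern the forced iteration, for arbitrary $t$ and times $0\le k\le T$.

**Lemma 4.2.**

(i) *An edge layer has its initial value while $k$ is at most its due time. Afterwards it is $I+O(\phi^2)$.*

(ii) *Clock layer $j$ is $I+O(\sqrt\gamma)$. It has $R=O(\gamma)$ at time $j$ and $R=O(\gamma^2)$ at all other times. If $t_j=0$, it is always the identity. If $t_j=1$, then $\delta_j(t)>\gamma$.*

*Proof.* (i) Before the due time, $K=R=0$. From then on, the pair is selected by Lemma 4.1(ii), and (11) gives $E=-F+O(\|F\|^2+\alpha\|F\|)$. Thus $\|F\|\le\phi$ implies $\|F^+\|=O(\phi^2)\le\phi$.

(ii) Let $j\ge1$. The layer is unchanged and orthogonal through time $j-1$. At that time, the $(+,-)$ part of $\Gamma$ is $B+O(\|B\|^2)$. Let $B_L$ be the strictly lower triangular part of $B$. By (11) and Lemma 2.1(i),
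$$\|K\|=\|B_L\|+O(\|B\|^2\log m+\alpha m\|B\|)=\|B_L\|+O(\gamma).$$
This is $O(\sqrt\gamma)$. For $t_j=1$ it is at least $\sqrt\gamma$, since then $\|B_L\|\ge2\sqrt\gamma$ by Lemma 2.1(ii). At time $j$, (4) gives $R=-K^\top K$. Hence $R=O(\gamma)$, and $\delta_j\ge2\gamma$ if $t_j=1$. All later steps have $K=0$, so $R^+=\frac34R^2+\frac14R^3$. The remaining bounds follow.

Clock layer $0$ always has $K=0$ and obeys the same recurrence. For $t_0=1$, put $\nu=(1+\gamma/8)^2-1>\gamma/4$. At time $0$ this layer has $\|R\|=\nu$, and $(S-D)_{uu}=1+\nu-d_u\ge\nu$ for $u\in\mathcal V_+$. Hence $\delta_0\ge4\nu>\gamma$. ∎

**Lemma 4.3.** *The main layer $X_k=I+F_k$, if present, satisfies $\|F_k\|\le4\beta$ and $R_k=O(1/T)$. Its columns have leak $O(1/T)$. Moreover, $\|X_{T+1}\|>3$.*

*Proof.* Restrict all matrices to the main group and partition them into blocks of order $m$. Let $|Y|$ be the $2T\times2T$ matrix of the norms of the blocks of $Y$, and let $U$ be the $2T\times2T$ matrix with all entries $1/(2T)$. Inequalities between such matrices are entrywise. We have $|YY'|\le|Y||Y'|$ and $U^2=U$, and $|Y|\le aU$ implies $\|Y\|\le a$. Also, $|\hat B|\le\beta U$.

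We prove by induction that
$$\Sigma_k:=\sum_{j<k}|E_j|\le2\beta U\qquad(0\le k\le T).\tag{14}$$
Assume (14) for some $k$, and expand $X_k=e^{\hat B}(I+E_0)\cdots(I+E_{k-1})$. The sum of the products of $p\ge1$ of the $E_j$ is majorized by $\Sigma_k^p\le(2\beta)^pU$. Hence
$$\Big|F_k-\hat B-\sum_{j<k}E_j\Big|\le O(\beta^2)U,\qquad|F_k|\le4\beta U.$$
In particular, the columns of $F_k$ have squared norm at most $8\beta^2/T$.

By (4) and $R_j=E_j+E_j^\top$, the matrix $R_{j+1}$ is a fixed polynomial in $E_j$ and $E_j^\top$ with terms of degrees two and three. Since $R_0=0$, (14) gives $\sum_{j\le k}|R_j|\le O(\beta^2)U$. As $\hat B$ and the $K_j$ are skew-symmetric, we conclude that
$$\Big|\Gamma_k-\hat B-\sum_{j<k}K_j\Big|\le O(\beta^2)U.\tag{15}$$
The remainder in (11) is $O(\alpha\beta/T)$ per entry. It is therefore $O(\alpha m\beta/T)=O(\beta^2/T)$ per block.

If $k<T$, the blocks selected at time $k$ have not been selected before, so the earlier $K_j$ vanish on them. By (11) and (15),
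$$K_k=-\hat B+O(\beta^2/T)\tag{16}$$
on each selected block and its transposed block, and $K_k=0$ elsewhere. The same holds at all earlier times, with a constant independent of the time. Since the supports are disjoint, $\Sigma_{k+1}\le(\beta+O(\beta^2))U\le2\beta U$. This proves (14), and with it the claims on $F_k$ and the leaks.

For $k<T$, the $(+,-)$ part of $K_k$ occupies one block row. So (16) gives $\|K_k\|\le\beta/\sqrt T$. From (4) and $R_k=O(\beta^2)$, we obtain
$$\|R_{k+1}\|=O(\|R_k\|^2+\|K_k\|^2)\le\tfrac12\|R_k\|+O(1/T).$$
Hence $R_k=O(1/T)$ for $k\le T$.

Let $H_+$ be $H$ with its negative entries set to zero. At least half of the entries of $H$ are positive, so $\|H_+\|\ge T/2$. By (15) and (16), the $(+,-)$ part of $\Gamma_T$ is
$$\frac\beta{2T}H_+\otimes Z+O(\beta^2).$$
At time $T$ the pairs with $i>j$ are selected. Lemma 2.1(i), (ii) and (11) give
$$\|K_T\|\ge\frac{\beta\log m}{8\pi}-O(\beta^2\log m)\ge\frac{\beta\log m}{30}\ge4.$$
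The norm of a matrix is at least that of its skew-symmetric part. Therefore $\|X_{T+1}\|\ge(1-4\beta)\|I+E_T\|\ge0.9\|K_T\|>3$. ∎

We now compare the loads with the integer model. Put $\omega=m\gamma/q$, so that $\omega\le\gamma/M^2$.

**Lemma 4.4.** *At time $k$, every vertex satisfies $|\ell_v/\omega-L_k(v)|<1/4$ and $\ell_v<\alpha$.*

*Proof.* By Lemma 4.2(i), $mM\,L_k(v)$ edge layers at $v$ have leak $\sin^2\phi$. Every other edge layer has leak $O(\phi^4)$. Clock layer $0$ has no leak. The vertex lies in at most one group, whose layer has leak $O(\gamma)$. Since $L_k(v)\le M$ and $M\phi^2=\gamma$, the numerator of $\ell_v$ is
$$mM\phi^2L_k(v)+O(mM^2\phi^4+\gamma)=m\gamma\big(L_k(v)+O(\gamma+1/m)\big).$$
By the bounds on $R$, the denominator is $q+O(q\phi^2+\gamma)=q(1+O(\gamma/M))$. Thus $\ell_v/\omega=L_k(v)+O(\gamma+1/m)$, which proves the first claim. The second follows from $\omega(M+1/4)<\alpha$. ∎

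### 4.5 Adjustment of the thresholds

We use the Poincaré-Miranda theorem [10], an equivalent form of Brouwer's fixed-point theorem. It states that a continuous map $\Phi:[0,1]^{T+1}\to\mathbb R^{T+1}$ has a zero if, for every $k$, $\Phi_k\le0$ on the face $t_k=0$ and $\Phi_k\ge0$ on the face $t_k=1$.

**Lemma 4.5.** *There is a $t$ such that $\delta_k(t)=\gamma(1-\omega\tau_k)$ for $0\le k\le T$. For this $t$, the matrices $\mathbf X_1(t),\dots,\mathbf X_{T+1}(t)$ are the iterates of Ogita-Aishima's algorithm started at $\mathbf X_0(t)$.*

*Proof.* Put $\Phi_k(t)=\delta_k(t)-\gamma(1-\omega\tau_k)$, and note that $0<\omega\tau_k<\gamma$. If $t_k=1$, then $\Phi_k>0$ by Lemma 4.2(ii).

Suppose that $t_k=0$. By Lemmas 4.2 and 4.3, every layer at time $k$ has $\|F\|\le1/10$ and $R=O(\gamma^2+\gamma/m)$. We also have $\|[A,F]\|\le\gamma\|F\|$, and $\|A-D\|\le\gamma\alpha$ by Lemma 4.4. So in every layer
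$$\|W\|=\big\|X^\top\big([A,F]+X(A-D)\big)\big\|\le\gamma/8.$$
Now (3) gives $\delta_k\le\gamma/4+O(\gamma^2+\gamma/m)<\gamma/2$, and hence $\Phi_k<0$. Thus $\Phi$ has a zero.

At this zero, apply the actual algorithm to $\mathbf X_k(t)$. By (9), the active pairs are the pairs on opposite sides with $\ell_u+\ell_v<\omega\tau_k$. Since $\tau_k\in\mathbb Z+\frac12$, Lemma 4.4 shows that these are exactly the pairs of $\Omega_k$ and their transposes. The same lemma gives $\min\{\ell_v,\alpha\}=\ell_v$. The actual step therefore coincides with the forced step. ∎

**Theorem 4.6.** *There are absolute constants $\gamma_0,n_0,C_2>0$ with the following property. For $0<\gamma\le\gamma_0$ and $n\ge n_0$, there are a symmetric matrix of order $n$ with spectrum $\{1,1-\gamma\}$ and a starting matrix $X_0$ such that*
$$\epsilon(X_0)\le\max\Big\{\frac\gamma8,\ \frac{C_2\sqrt\gamma}{\log n}\Big\},\qquad\epsilon(X_k)>\frac\gamma9\quad(0\le k\le n^{1/6}).$$
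*If $n\ge\gamma^{-6}$, then in addition $\|X_k\|\to\infty$.*

*Proof.* Take $m=\lfloor n^{1/80}\rfloor$, let $T$ be the least power of two with $T\ge mn^{1/6}$, and choose $t$ by Lemma 4.5. By (13), the order of $\mathbf A$ is $O(m^{13}n^{5/6})=O(n^{239/240})$. This is at most $n$ for large $n$. Append identity blocks to $\mathbf A$ and $\mathbf X_0(t)$ to reach order $n$. These blocks never change and do not affect $\delta$. The bound on $\epsilon(X_0)$ follows from (12).

For $k\le T$ we have $\delta_k>\gamma(1-\gamma)$. If $\epsilon(X_k)\le\gamma/9$, then (6) would give $\delta_k\le8\gamma/9+11\gamma^2/81$. This is impossible for small $\gamma$.

If $n\ge\gamma^{-6}$, then $T\ge m/\gamma$. The main layer is then present, and $\|X_{T+1}\|>3$. Whenever $\|X\|>3$, we have $\delta\ge2\|R\|>16$, so no pair is active and $X^+=X(3I-X^\top X)/2$. Considering the largest singular value of $X$ gives
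$$\|X^+\|\ge\tfrac12\|X\|(\|X\|^2-3)>3\|X\|.$$
The identity layer keeps all columns nonzero, so every step is defined. Hence $\|X_k\|\to\infty$. ∎

For comparison, apply to the same example the iteration considered in [3], which keeps the equations for all pairs on opposite sides and uses no threshold. Its update (10) does not involve $\gamma$, so it produces the same iterates as for the matrix with eigenvalues $\pm1$. That matrix has relative gap $2$. For small $\gamma_0$, the proof of Theorem 3.3 shows that the algorithm applied to it from $X_0$ stays near $I$, takes only faithful steps, and converges. Hence the iteration without a threshold converges in our example.

We may decrease $\gamma_0$ so that $\gamma_0^{-6}\ge n_0$. Theorems 3.3 and 4.6 then combine to give our main result.

**Theorem 4.7.** *For $0<\gamma\le\gamma_0$ and $n\ge\gamma^{-6}$,*
$$\max\Big\{\frac{\gamma}{8+C_1\gamma},\ \frac{c_1\sqrt\gamma}{\log n}\Big\}\le\epsilon^*(n,\gamma)\le\max\Big\{\frac\gamma8,\ \frac{C_2\sqrt\gamma}{\log n}\Big\}.$$
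*The lower bound holds for all $n\ge2$ and $0<\gamma\le2$. In particular, as $\gamma\to0$,*
$$\inf_{n\ge2}\epsilon^*(n,\gamma)=\frac\gamma8+O(\gamma^2).$$

Taking $\gamma=n^{-1/6}$ shows that any 2-norm radius valid for all gaps is $O(n^{-1/12})$. For $\gamma\le\gamma_0$ and $n_0\le n<\gamma^{-6}$, Theorem 4.6 shows that the radius in Theorem 3.3 is optimal, up to a constant factor, for the rate stated there. We have not determined the radius of eventual convergence in that range. The constant $n_0$ in our construction is very large, so the examples limit the guarantees that can be proved and do not describe typical computations.
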